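\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\let\epsilon\varepsilon
\def\X{\mathcal X}
\def\A{\mathcal A}
\def\C{\mathcal C}
\def\LL{\mathcal L}
\def\N{\mathbb N}
\def\E{\mathbf E}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Finite-time optimality of Bayesian decisions:\\ every bounded loss, and reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decisions are made sequentially on data generated by an unknown member of an arbitrary set $\C$ of finite-alphabet processes. We show that for every bounded loss and every strategy there is a discrete prior on $\C$ with a Bayes rule whose expected cumulative loss exceeds that of the strategy by $O(\sqrt{n\ln\ln n})$, at every time $n$ and under every measure in $\C$. The worst-case cost of being Bayesian obeys an exact law of the iterated logarithm: it is $\sigma\sqrt{2n\ln\ln n}$, in expectation and almost surely, where $\sigma$ is an explicit constant of the loss. For reinforcement learning in arbitrary classes of environments we find a sharp threshold. A rate of learning guarantees that some Bayes-optimal policy learns if and only if it is summable over successive halvings of the remaining discount. In particular, Hutter's self-optimizing theorem extends to uncountable classes for such rates, and is false for uncountable classes in general.
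\end{abstract}

\section{Introduction}
A Bayesian commits to one prior and from then on minimizes posterior expected loss. How much can this commitment cost if the prior is chosen as well as possible?

For probability forecasting with the logarithmic loss, Ryabko \cite{R18,R19} proved that it costs little. Whatever the model set $\C$ and whatever the competing predictor, some discrete mixture over $\C$ stays within $O(\log n)$ of that predictor, at all times $n$ and under all measures in $\C$. He asked whether this extends to general loss functions, and to bandits and reinforcement learning. These questions decide whether the optimality is a property of the Bayesian method or only of the logarithm. We answer the first for every bounded loss, with the exact constant, and the second with an exact threshold.

{\bf\noindent Setup.}
At each step a strategy chooses a decision, sees a symbol from a finite alphabet $\X$, and pays a loss in $[0,1]$. The symbols are generated by an unknown $\mu\in\C$. Nothing is assumed about $\C$; in particular, it may be impossible to learn the probabilities of the symbols. We compare a Bayes rule $s$ with an arbitrary strategy $b$ through the difference $R_n(s,b)$ of their cumulative losses. In the interactive version, actions also influence the observations, and the Bayesian maximizes posterior expected discounted reward.

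{\bf\noindent Motivation.}
The logarithmic loss has a special property: a mixture is almost as good as each of its components on every sequence. Priors built for different horizons can therefore be added together. Other losses lack this property. Suppose the task is to guess the next bit, and give weights $0.6$ and $0.4$ to the Bernoulli measures with parameters $2/3$ and $1/3$. On the sequence $0101\ldots$ the Bayes rule of either component errs half of the time, while that of the mixture errs at every step. Thus, already for the $0$--$1$ loss, it is not evident that one prior can keep the excess loss even sublinear.

{\bf\noindent The main results.}
To each loss we attach a number $\sigma\in[0,1]$, the largest standard deviation of the difference between the losses of two decisions that are optimal for the same distribution. For the $0$--$1$ loss, $\sigma=1$. Theorems~\ref{th:main} and~\ref{th:lb} show that, for every loss,
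\begin{equation}\label{eq:lil}
 \sup_{\C,\,b}\ \inf_{s}\ \sup_{\mu\in\C}\ \limsup_{n\to\infty}
 \frac{\E_\mu R_n(s,b)}{\sqrt{2n\ln\ln n}}=\sigma ,
\end{equation}
where $s$ ranges over the Bayes rules of those priors on $\C$ whose posterior is defined on all possible data. The upper bound is achieved by a discrete prior, is uniform in $\mu$, has a finite-time form, and also holds almost surely under every $\mu\in\C$. The lower bound applies to all priors. It uses only independent observations and a competitor that always makes the same decision. For the square loss, where $\sigma=0$, the excess can be made to grow arbitrarily slowly.

For reinforcement learning, divide time into epochs, in each of which the remaining discount mass is halved. Suppose that from the start of the $k$th epoch some policy comes within order $\epsilon_k$ of the optimal value in every environment of $\C$. If $\sum_k\epsilon_k<\infty$, then for some discrete prior the value of a Bayes-optimal policy approaches the optimal value almost surely in every environment (Theorem~\ref{th:rl}). If $\epsilon_k$ is non-increasing and $\sum_k\epsilon_k=\infty$, there is such a class in which every prior fails (Theorem~\ref{th:rllb}). As a consequence of the positive result, in every finite bandit or episodic problem a Bayes-optimal policy is minimax at all times, up to a factor $O(\log^3n)$ that does not depend on the problem.

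{\bf\noindent Related work.}
Optimality of discrete mixtures over arbitrary sets under the logarithmic loss was developed in \cite{R10,R17,R18,R19}. The monograph \cite{R20} leaves the extension to other losses for future work. Complete class theorems \cite{Wald} cover general losses, but give a prior that depends on the horizon. For a fixed prior, the excess of a Bayes rule over the rule that knows $\mu$ is $O(\sqrt{nL_n})$, where $L_n$ is the cumulative KL divergence of the mixture from $\mu$ \cite{MF,H03}. This gives no sublinear bound when $L_n$ is linear, which can happen for every predictor even if optimal decisions are easy to find.

For countable classes of environments, Hutter \cite{H02} proved that the Bayes-optimal policy is self-optimizing whenever some policies are so along all action histories. Without such a hypothesis Bayesian agents can fail \cite{Orseau,LH}. The role of countability in general reinforcement learning is raised in \cite{RH}.

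Our upper bounds combine two existing ideas. One is to choose a prior by a fixed-point theorem, so that a guarantee on prior average becomes valid at every parameter. M\"uller and Norets \cite{MN} did this for the coverage of credible sets in finite models, and \cite{DRS} treats compact models. Neutral measures \cite{Levin} and defensive forecasting \cite{VTS} are related. The other idea is the method of mixtures for iterated-logarithm bounds \cite{Robbins}. The use of many scales in Theorem~\ref{th:lb} is in the spirit of Farrell's lower bound for sequential tests \cite{Farrell}.

\section{Setup}\label{s:pre}
Let $\X$ be finite, let $\N=\{1,2,\dots\}$, and let $\C$ be a non-empty set of probability measures on $\X^\infty$. For a finite word $h$, write $\mu(h)$ for the probability that the sequence begins with $h$. A \emph{discrete prior} is a function $w:\C\to[0,1]$ with sum $1$, and its mixture is $\nu_w:=\sum_\mu w(\mu)\mu$. Discrete priors are given the $\ell^1$ distance.

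A prior is \emph{regular} if $\nu_w(h)>0$ whenever $\mu(h)>0$ for some $\mu\in\C$. Without this requirement, a ``Bayes rule'' could copy its competitor as soon as its prior was refuted. There are countably many words, so a regular discrete prior $w_0$ exists. Every discrete prior whose support contains that of $w_0$ is regular.

{\bf\noindent Losses and strategies.}
We identify a decision with its vector of losses. A \emph{loss} is thus a non-empty compact convex set $\LL\subset[0,1]^\X$, and the decision $a\in\LL$ pays $a(x)$ on the symbol $x$. Convexity means that randomized decisions are allowed and are charged their mean loss. A decision $a$ is \emph{Bayes} for a distribution $p$ on $\X$ if it minimizes $p\cdot a:=\sum_xp(x)a(x)$ over $\LL$.

A \emph{strategy} is a map from words to $\LL$. It is a \emph{Bayes rule} for $w$ if, at each word $h$ with $\nu_w(h)>0$, its decision is Bayes for the next-symbol distribution $\nu_w(\cdot|h)$. A Bayes rule is free only in how it breaks ties. For strategies $s$ and $b$ put
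\[
 R_n(s,b):=\sum_{t=1}^n\bigl(s(x_{1..t-1})(x_t)-b(x_{1..t-1})(x_t)\bigr).
\]

The loss enters our bounds through the quantities
\begin{align}
 \sigma^2&:=\max\Bigl\{\sum_xp(x)(a(x)-b(x))^2:\ a,b\text{ are both Bayes for }p\Bigr\},\label{eq:sigma}\\
 \psi(\lambda)&:=\max\Bigl\{\ln\sum_xp(x)e^{\lambda(a(x)-b(x))}:\ a\text{ is Bayes for }p,\ b\in\LL\Bigr\},\label{eq:psi}
\end{align}
where $\lambda\ge0$ and both maxima are over triples $(p,a,b)$. The function $\psi$ is convex, and
\begin{equation}\label{eq:psibound}
 0\le\psi(\lambda)\le\lambda^2/2,\qquad \limsup_{\lambda\downarrow0}2\psi(\lambda)/\lambda^2\le\sigma^2 .
\end{equation}
The first two inequalities follow by taking $b=a$ and from Hoeffding's lemma. For the last, put $d=a-b$ and let $\lambda\le1$. The logarithm in \eqref{eq:psi} is at most $\lambda\,p\cdot d+\frac12\lambda^2e^\lambda\,p\cdot d^2$. Here $p\cdot d\le0$, and the expression is positive only if $p\cdot d\ge-2\lambda$. By compactness, the maximum of $p\cdot d^2$ under this constraint tends to $\sigma^2$ as $\lambda\downarrow0$.

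For the $0$--$1$ loss, taking $p$ uniform on two symbols gives $\sigma=1$. The \emph{square loss} is the convex hull of the decisions $a_q(x)=\frac12\|q-\delta_x\|^2$, where $q$ is a distribution on $\X$ and $\delta_x$ is a point mass. It has $\psi(1)=0$. Indeed, $a_p$ is the only Bayes decision for $p$, every decision is coordinatewise at least some $a_q$, and
\[
 a_p(x)-a_q(x)=-\tfrac12\|q-p\|^2+(q-p)\cdot(\delta_x-p).
\]
The last term has $p$-mean zero and range at most $\sqrt2\|q-p\|$, so Hoeffding's lemma gives the claim.

{\bf\noindent Reinforcement learning.}
Let $\A$ be a finite set of actions and $r:\X\to[0,1]$ a reward function. A history is a word $h=a_1x_1\dots a_tx_t$, and $h_{<t}$ denotes the history before time $t$. An \emph{environment} specifies probabilities $\mu(x|h,a)$, and a \emph{policy} specifies probabilities $\pi(a|h)$. Write $\mu(h)$ and $\pi(h)$ for their products along $h$, so that $h$ occurs with probability $\mu(h)\pi(h)$. Expectation is denoted by $\E^\pi_\mu$. Priors, mixtures and regularity are defined as before.

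Fix any summable discounts $\gamma_t>0$ and let $\Gamma_t:=\sum_{i\ge t}\gamma_i$. For a history $h$ of length $t-1$, the value of $\pi$, the optimal value and the deficiency of $\pi$ are
\[
 V_\mu^\pi(h):=\frac1{\Gamma_t}\E_\mu^\pi\Bigl[\sum_{i\ge t}\gamma_ir(x_i)\Bigm|h\Bigr],\quad
 V^*_\mu:=\sup_\pi V^\pi_\mu,\quad D^\pi_\mu:=V^*_\mu-V^\pi_\mu .
\]
A policy is \emph{Bayes-optimal} for $w$ if it maximizes $\sum_\mu w(\mu)\mu(h)V^\pi_\mu(h)$ for every $h$. A policy $s$ is \emph{self-optimizing} if, for every $\mu\in\C$, $D^s_\mu(h_{<t})\to0$ almost surely when $s$ interacts with $\mu$.

The $k$th \emph{epoch} is $[t_k,t_{k+1})$, where
\[
 t_1:=1,\qquad t_{k+1}:=\min\{t:\Gamma_t\le\Gamma_{t_k}/2\}.
\]
For positive numbers $\epsilon_k$, call $\C$ \emph{learnable at rate} $(\epsilon_k)$ if there are policies $\pi_k$ and a function $c:\C\to[1,\infty)$ such that
\begin{equation}\label{eq:learn}
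 D^{\pi_k}_\mu(h)\le c(\mu)\epsilon_k
\end{equation}
for all $k$, all $\mu\in\C$, and all $h$ of length $t_k-1$ with $\mu(h)>0$.

\section{Main results}\label{s:main}

\begin{theorem}\label{th:main}
Let $\C$ be any set of measures, $\LL$ any loss and $b$ any strategy, and let $\kappa:\N\to\N$ be non-decreasing and unbounded. There are a regular discrete prior on $\C$ and a Bayes rule $s$ for it such that $R_n:=R_n(s,b)$ has the following properties.
\begin{enumerate}
\item[(i)] For all $\mu\in\C$ and $n\ge3$, $\E_\mu R_n\le c_0\sqrt{n\ln\ln n}$, where $c_0$ is an absolute constant.
\item[(ii)] We have
\[
 \limsup_{n\to\infty}\ \sup_{\mu\in\C}\frac{\E_\mu R_n}{\sqrt{2n\ln\ln n}}\le\sigma,
 \qquad
 \limsup_{n\to\infty}\frac{R_n}{\sqrt{2n\ln\ln n}}\le\sigma,
\]
the latter $\mu$-almost surely for every $\mu\in\C$.
\item[(iii)] If $\psi(\lambda)=0$ for some $\lambda>0$, as for the square loss, then $\sup_{\mu\in\C}\E_\mu R_n\le O(\kappa(n))$.
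\end{enumerate}
Given countably many pairs $(\LL_i,b_i)$, one prior, with one Bayes rule for each distinct loss, achieves this for all of them; $c_0$ then depends on $i$.
\end{theorem}

The tie-breaking is part of what the theorem provides, and it cannot be arbitrary. If $\C$ contains all deterministic sequences, any non-randomized rule for the $0$--$1$ loss errs at every step on one of them.

\begin{theorem}\label{th:rl}
Let $\C$ be any set of environments that is learnable at rate $(\epsilon_k)$.
\begin{enumerate}
\item[(i)] For any positive $q_k$ with $\sum_kq_k<1$, there are a regular discrete prior and a Bayes-optimal policy $s$ for it such that
\[
 \E^s_\mu D^s_\mu(h_{<t})\le 2c(\mu)\epsilon_k/q_k
\]
for all $\mu\in\C$, all $k$, and all $t$ in the $k$th epoch.
\item[(ii)] If $\sum_k\epsilon_k<\infty$, then some regular discrete prior has a self-optimizing Bayes-optimal policy.
\end{enumerate}
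\end{theorem}

The idea of both proofs is as follows. Priors for different time scales cannot be built separately and then added, so we choose them together, as an equilibrium. Each scale has an adversary who controls a fixed share of the prior and places it on the measures that are worst for the decision maker at that scale. The decision maker replies with a Bayes rule for the whole prior. That rule does well on prior average, hence on each adversary's share, hence on all of $\C$.

For Theorem~\ref{th:main}, using the loss itself as the adversaries' payoff would multiply the regret by the inverse share. We use instead the capital of a gambler who bets against the Bayes rule. The share then enters only through its logarithm, and one adversary can cover an arbitrarily long period. This is what preserves the constant $\sigma$.

We begin with the equilibrium step, which adapts the idea of \cite{MN} to an arbitrary set $\C$ and countably many criteria.

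\begin{lemma}\label{l:fix}
Let $S$ be a non-empty compact convex subset of $\mathbb R^\N$ with the product topology. Let $\Pi$ assign a non-empty convex set $\Pi(w)\subset S$ to each discrete prior $w$, and let $\Pi$ have a closed graph. For each $k\in\N$ let $z_k:\C\times S\to[0,\infty)$ be such that the functions $z_k(\mu,\cdot)$, $\mu\in\C$, are continuous and form a totally bounded set in the uniform norm. Suppose that
\begin{equation}\label{eq:avg}
 \sum_\mu w(\mu)z_k(\mu,s)\le1\quad\text{for all $k$, all $w$ and all $s\in\Pi(w)$.}
\end{equation}
Then for any positive $q_k$ with $q:=\sum_kq_k<1$ there are a regular discrete prior $w$ and $s\in\Pi(w)$ such that $z_k(\mu,s)\le1/q_k$ for all $\mu\in\C$ and all $k$.
\end{lemma}

\begin{proof}
Fix $\alpha>1$ with $\alpha q<1$. For each $k$ choose a finite set $F_k\subset\C$ such that every $z_k(\mu,\cdot)$ is uniformly within $(1-1/\alpha)/q_k$ of $z_k(\mu',\cdot)$ for some $\mu'\in F_k$. Let $U$ be the product over $k$ of the simplices of distributions on $F_k$. For $u=(u_k)\in U$ define the regular prior
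\[
 w_u:=(1-\alpha q)w_0+\alpha\sum_kq_ku_k .
\]
The series converges uniformly, so $u\mapsto w_u$ is continuous.

To $(u,s)\in U\times S$ assign the set of all $(u',s')$ such that $s'\in\Pi(w_u)$ and each $u'_k$ is concentrated on the maximizers of $z_k(\cdot,s)$ in $F_k$. This correspondence has non-empty convex values and a closed graph. By the Fan--Glicksberg theorem \cite{Fan,Glicksberg}, every such correspondence from a non-empty compact convex subset of a Hausdorff locally convex space to itself has a fixed point. At a fixed point $(u,s)$, non-negativity of $z_k$ and \eqref{eq:avg} give
\[
 \alpha q_k\max_{\mu\in F_k}z_k(\mu,s)=\alpha q_k\sum_\mu u_k(\mu)z_k(\mu,s)\le\sum_\mu w_u(\mu)z_k(\mu,s)\le1 .
\]
Hence $z_k(\mu,s)\le1/(\alpha q_k)+(1-1/\alpha)/q_k=1/q_k$ for every $\mu\in\C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We treat a sequence of pairs $(\LL_i,b_i)$; a single pair can be repeated. Decreasing $\kappa$ if necessary, assume $\kappa(n)\le\lceil\ln\ln\ln(n+15)\rceil$.

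Let $S$ be the set of tuples consisting of one strategy for each distinct loss. It is a countable product of compact convex sets. Let $\Pi(w)$ be the set of tuples of Bayes rules for $w$. A strategy $s$ is a Bayes rule for $\LL$ exactly when
\[
 \sum_x\nu_w(hx)\bigl(s(h)(x)-a(x)\bigr)\le0\quad\text{for all words $h$ and all $a\in\LL$}.
\]
Thus $\Pi$ has non-empty convex values and a closed graph. For $s\in S$, write $R^i_n$ for the regret of its $\LL_i$-component relative to $b_i$, and write $\psi_i,\sigma_i$ for the quantities attached to $\LL_i$.

\emph{Step 1: the gambler.}
For $m,j\in\N$ put
\[
 \lambda_{m,j}:=2^{-(j-1)/m},\qquad
 v_{m,j}:=2^{-m}\bigl(j^{-1/m}-(j+1)^{-1/m}\bigr)\ge\frac{(j+1)^{-1-1/m}}{m2^m}.
\]
The weights $v_{m,j}$ sum to $1$. Define
\[
 K_n:=\sum_{i,m,j}2^{-i}v_{m,j}\exp\bigl(\lambda_{m,j}R^i_n-n\psi_i(\lambda_{m,j})\bigr).
\]
Each exponential is at most $e^n$. So, for each word $x_{1..n}$, the series converges uniformly and $K_n$ is continuous in $s$.

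If $s\in\Pi(w)$, then by \eqref{eq:psi} $K_n$ is a non-negative supermartingale under $\nu_w$, with $K_0=1$. Ville's maximal inequality gives $\nu_w(\sup_n\sqrt{K_n}\ge y)\le y^{-2}$, and therefore
\begin{equation}\label{eq:ville}
 \E_{\nu_w}\sup_n\sqrt{K_n}\le2 .
\end{equation}

\emph{Step 2: the prior.}
Let $N_k$ be the largest $n$ with $\kappa(n)\le k$, or $0$ if there is none. Put
\[
 z_k(\mu,s):=\tfrac12\E_\mu\max_{0\le n\le N_k}\sqrt{K_n}.
\]
For fixed $k$, these functions of $s$ are convex combinations of $|\X|^{N_k}$ fixed continuous functions, so they form a totally bounded set. Condition \eqref{eq:avg} follows from \eqref{eq:ville}. Apply Lemma~\ref{l:fix} with $q_k=3^{-k}$, and fix the resulting $w$ and $s$.

Let $\xi:=\sup_{n\ge1}(\ln K_n-5\kappa(n))$. Since $e^{5/2}>9$, for every $\mu\in\C$ we have
\[
 \E_\mu e^{\xi/2}\le\sum_k9^{-k}\,\E_\mu\max_{n\le N_k}\sqrt{K_n}\le\sum_k9^{-k}\cdot2\cdot3^k=1 .
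\]
In particular $\E_\mu\xi\le0$, $\E_\mu\xi^+\le2$, and $\xi<\infty$ $\mu$-almost surely. Keeping one term of $K_n$, we obtain for all $i,m,j,n$, with $\lambda=\lambda_{m,j}$,
\begin{equation}\label{eq:key}
 R^i_n\le\frac{n\psi_i(\lambda)+i\ln2+\ln(1/v_{m,j})+5\kappa(n)+\xi}{\lambda}.
\end{equation}

\emph{Step 3: the rates.}
Fix $i$ and $m$. Given $\lambda^*\in[n^{-1/2},1]$, take the least $j$ with $\lambda:=\lambda_{m,j}\le\lambda^*$. Then $\lambda>2^{-1/m}\lambda^*$ and $j+1\le3+\frac m2\log_2n$. Hence
\begin{equation}\label{eq:key2}
 R^i_n\le\frac{n\psi_i(\lambda)+A_n+\xi}{\lambda},
\end{equation}
where
\begin{align*}
 A_n&:=i\ln2+\ln(m2^m)+\bigl(1+\tfrac1m\bigr)\ln\bigl(3+\tfrac m2\log_2n\bigr)+5\kappa(n)\\
 &\phantom{:}=\bigl(1+\tfrac1m+o(1)\bigr)\ln\ln n .
\end{align*}

For (i), take $m=1$. If $4A_n\le n$, use $\lambda^*=2\sqrt{A_n/n}$. Then \eqref{eq:key2} and \eqref{eq:psibound} give $\E_\mu R^i_n\le n\lambda/2+A_n/\lambda\le2\sqrt{nA_n}$. If $4A_n>n$, the same bound follows from $R^i_n\le n$.

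For (ii), fix $m$ and $\tau>\sigma_i$, and use $\lambda^*=\tau^{-1}\sqrt{2A_n/n}$. For all large $n$ this lies in $[n^{-1/2},1]$, and $\psi_i(\lambda)\le\tau^2\lambda^2/2$ by \eqref{eq:psibound}. Beyond a time that depends neither on $\mu$ nor on the data, \eqref{eq:key2} therefore gives
\[
 R^i_n\le2^{1/m}\tau\sqrt{2nA_n}+2\sqrt n\,\xi^+ .
\]
Both upper limits in (ii) are thus at most $2^{1/m}\tau\sqrt{1+1/m}$. Let $m\to\infty$ and $\tau\downarrow\sigma_i$.

For (iii), convexity shows that $\psi_i$ vanishes on an interval $[0,\lambda_0]$ with $\lambda_0>0$. Use \eqref{eq:key} with one fixed $\lambda_{1,j}\le\lambda_0$.
\end{proof}

The next corollary is the analogue, for all bounded losses, of the main result of \cite{R17}. Let $s_\mu$ be a Bayes rule for the point mass at $\mu$.

\begin{corollary}
For every $\C$ and every loss, the minimax asymptotic excess loss
\[
 \inf_b\ \sup_{\mu\in\C}\ \limsup_{n\to\infty}\tfrac1n\E_\mu R_n(b,s_\mu)
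\]
is attained by a Bayes rule of a regular discrete prior.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} to a sequence $b_i$ approaching the infimum, and use $R_n(s,s_\mu)=R_n(s,b_i)+R_n(b_i,s_\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rl}]
Let $S$ be the set of policies, a countable product of simplices. Define
\[
 Q_w(h,a):=\sup\Bigl\{\sum_\mu w(\mu)\mu(h)V^\pi_\mu(h):\ \pi(a|h)=1\Bigr\}.
\]
This is $1$-Lipschitz in $w$. Apply Bellman's principle to the environment $\nu_w$; it is valid because the rewards are bounded and the discounts are summable. It shows that a policy is Bayes-optimal for $w$ exactly when, at every $h$, it uses only maximizers of $Q_w(h,\cdot)$. Hence the Bayes-optimal policies form a correspondence with non-empty convex values and a closed graph.

For a discrete prior $w$, let $\tilde w$ be the prior proportional to $w(\mu)/c(\mu)$. Since $c\ge1$, the map $w\mapsto\tilde w$ is continuous. It preserves supports, and hence regularity. Let $\Pi(w)$ be the set of Bayes-optimal policies for $\tilde w$, and put
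\[
 g_k(\mu,s):=\E^s_\mu D^s_\mu(h_{<t_k})/c(\mu).
\]
Expanding the expectation gives
\[
 c(\mu)g_k(\mu,s)=\sum_{|h|=t_k-1}s(h)\mu(h)V^*_\mu(h)
 -\sum_{t\ge t_k}\frac{\gamma_t}{\Gamma_{t_k}}\sum_{|h|=t}s(h)\mu(h)r(x_t).
\]
Dropping the terms with $t\ge T$ changes this by at most $\Gamma_T/\Gamma_{t_k}$. What remains is a linear combination, with bounded coefficients, of finitely many continuous functions $s\mapsto s(h)$. So the functions $g_k(\mu,\cdot)$ are continuous and form a totally bounded set.

Let $s\in\Pi(w)$. As in \cite{H02}, we compare $s$ with $\pi_k$ at each history of length $t_k-1$. Bayes-optimality and \eqref{eq:learn} give
\begin{align}
 \sum_\mu w(\mu)g_k(\mu,s)
 &=\sum_hs(h)\sum_\mu\frac{w(\mu)}{c(\mu)}\mu(h)D^s_\mu(h)\notag\\
 &\le\sum_hs(h)\sum_\mu\frac{w(\mu)}{c(\mu)}\mu(h)D^{\pi_k}_\mu(h)\le\epsilon_k .\label{eq:rlavg}
\end{align}

Next we pass from the start of an epoch to all of it. Subtract the Bellman equation for $V^s_\mu$ from the Bellman inequality for $V^*_\mu$. This shows that $\Gamma_tD^s_\mu(h_{<t})$ is a non-negative supermartingale when $s$ interacts with $\mu$. Throughout the $k$th epoch, $\Gamma_t>\Gamma_{t_k}/2$. So for $t$ in that epoch and $\delta>0$,
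\begin{align}
 \E^s_\mu D^s_\mu(h_{<t})&\le2c(\mu)g_k(\mu,s),\label{eq:ep1}\\
 \Pr\Bigl(\max_{t_k\le t<t_{k+1}}D^s_\mu(h_{<t})\ge\delta\Bigr)&\le2c(\mu)g_k(\mu,s)/\delta.\label{eq:ep2}
\end{align}

Part (i) follows from \eqref{eq:rlavg}, \eqref{eq:ep1} and Lemma~\ref{l:fix} with $z_k=g_k/\epsilon_k$.

For (ii), choose $k_1<k_2<\cdots$ with $\sum_{k\ge k_j}\epsilon_k\le9^{-j}$. By \eqref{eq:rlavg}, Lemma~\ref{l:fix} applies to $z_j:=9^j\sum_{k_j\le k<k_{j+1}}g_k$ with $q_j=3^{-j}$. The resulting policy satisfies $\sum_{k\ge k_1}g_k(\mu,s)\le\sum_j3^{-j}$ for every $\mu\in\C$. Now \eqref{eq:ep2} and the Borel--Cantelli lemma finish the proof.
\end{proof}

Suppose now that the rounds are independent, that is, $\mu(x|h,a)=\mu(x|a)$ for all $\mu\in\C$. This covers bandits with arbitrary structure. It also covers episodic reinforcement learning, where an action is a policy for one episode and an observation is its trajectory. Let $\Delta_\mu(a)$ be the best mean reward minus that of $a$, and let $\mathrm{Reg}_n(\mu,\pi):=\E^\pi_\mu\sum_{t\le n}\Delta_\mu(a_t)$.

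\begin{corollary}\label{c:bandit}
Let the rounds be independent, let $c:\C\to[1,\infty)$, and let $f$ be positive and non-decreasing. Suppose that for each $n$ some policy has $\mathrm{Reg}_n\le c(\mu)f(n)$ for all $\mu\in\C$. Then, for $\gamma_t=1/(t(t+1))$, some regular discrete prior has a Bayes-optimal policy $s$ with
\[
 \mathrm{Reg}_n(\mu,s)\le32\,c(\mu)f(n)(1+\log_2n)^3\quad\text{for all $n$ and all $\mu\in\C$}.
\]
\end{corollary}
\begin{proof}
Here $\Gamma_t=1/t$, $t_k=2^{k-1}$, and
\[
 \Gamma_tD^\pi_\mu(h_{<t})=\E^\pi_\mu\Bigl[\sum_{i\ge t}\gamma_i\Delta_\mu(a_i)\Bigm|h_{<t}\Bigr].
\]
Put $T=t_k$, and let $\pi_k$ restart the given $T$-round policy at the times $T,2T,\dots$. Its deficiency at time $T$ is at most $T\sum_j(jT)^{-2}c(\mu)f(T)$. So \eqref{eq:learn} holds with $\epsilon_k=2f(T)/T$.

Apply Theorem~\ref{th:rl}(i) with $q_k=1/(2k^2)$. In the $k$th epoch $\gamma_t\ge1/(4T^2)$, so the regret of $s$ in that epoch is at most
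\[
 4T\,\E^s_\mu D^s_\mu(h_{<T})\le32k^2c(\mu)f(T).
\]
Sum over $k\le1+\log_2n$.
\end{proof}

\section{Lower bounds}\label{s:lb}
We now show that neither the constant in Theorem~\ref{th:main} nor the summability condition in Theorem~\ref{th:rl} can be improved. In both constructions $\C$ is indexed by a product $\Theta$ of finite sets. A prior may be any probability measure on $\Theta$, with integrals replacing sums in the definitions. All members of $\C$ have the same possible histories, so every prior is regular.

\begin{theorem}\label{th:lb}
For every loss there are a set $\C$ of measures with independent observations and a constant strategy $b$ with the following property. For every prior on $\C$ and every Bayes rule $s$ for it, there is $\mu\in\C$ such that
\[
 \limsup_{n\to\infty}\frac{\E_\mu R_n(s,b)}{\sqrt{2n\ln\ln n}}\ge\sigma
 \quad\text{and}\quad
 \limsup_{n\to\infty}\frac{R_n(s,b)}{\sqrt{2n\ln\ln n}}\ge\sigma\ \ \mu\text{-a.s.}
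\]
\end{theorem}

In the construction, time is cut into blocks of rapidly growing length. Among $2^m$ consecutive blocks, exactly one favours the competitor. Some candidate must enter its block with posterior probability not much above $2^{-m}$. We make the evidence in the block fall just short of overturning those odds.

\begin{proof}
If $\sigma=0$, take a single i.i.d.\ measure and a Bayes decision for it. So let $\sigma>0$, let $(p,a,b)$ attain \eqref{eq:sigma}, and let the competitor always play $b$. Discard the symbols with $p(x)=0$. Constants in $O(\cdot)$ may depend on the loss.

Put $d=a-b$ and $\langle f,g\rangle=\sum_xp(x)f(x)g(x)$. Then $|d|\le1$, $p\cdot d=0$ and $\langle d,d\rangle=\sigma^2$. For $|u|\le1/2$ define the distribution $p_u(x):=p(x)(1+ud(x))$. Since $b$ is Bayes for $p$, every $a'\in\LL$ satisfies
\begin{equation}\label{eq:any}
 p_v\cdot(a'-b)\ge v\langle d,a'-b\rangle\ge-|v| .
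\end{equation}
If $a'$ is Bayes for $p_u$ with $u<0$, then $0\ge p_u\cdot(a'-a)\ge u\langle d,a'-a\rangle$, because $a$ is Bayes for $p$. Thus $\langle d,a'-a\rangle\ge0$, and so $\langle d,a'-b\rangle\ge\sigma^2$. For such $a'$,
\begin{equation}\label{eq:wrong}
 p_v\cdot(a'-b)\ge v\sigma^2\qquad(v>0).
\end{equation}

\emph{The class.}
For $m\ge m_0$ let $I_m:=\{2^m,\dots,2^{m+1}-1\}$. Cut time into consecutive blocks numbered $k\ge2^{m_0}$, with block $k$ of length $k!$. The blocks in $I_m$ form stage $m$. For $k\in I_m$ define $\beta_k>0$ by
\[
 \tfrac12k!\,\sigma^2\beta_k^2=(m-m^{2/3})\ln2 ,
\]
and put $p_k^+:=p_{\beta_k}$ and $p_k^-:=p_{-\beta_k/m}$. Choose $m_0\ge2$ so that all $\beta_k\le1/2$.

For $\theta\in\Theta:=\prod_{m\ge m_0}I_m$, let $\mu_\theta$ have independent observations. In block $k\in I_m$ their law is $p_k^+$ if $k=\theta_m$, and $p_k^-$ otherwise. Let $\C:=\{\mu_\theta:\theta\in\Theta\}$, and fix a prior and a Bayes rule for it.

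\emph{Choice of $\theta$.}
Suppose the coordinates before $\theta_m$ have been chosen. Let $P$ be the law that follows these coordinates in the earlier stages and uses $p_k^-$ in every block of stage $m$. For $j,k\in I_m$ define the following functions of the data:
\begin{itemize}
\item $\omega_j$, the posterior probability of $\{\theta_m=j\}$ at the start of the stage;
\item $y_k$, the posterior probability of $\{\theta_m=k\}$ at the start of block $k$;
\item $\Lambda_j$, the likelihood ratio of $p_j^+$ to $p_j^-$ over block $j$.
\end{itemize}
Let $\Lambda_*:=\min\{1,\min_j\Lambda_j\}$ and $W_k:=\sum_{j\ge k}\omega_j$. The likelihood of the data in stage $m$ depends on $\theta$ only through $\theta_m$, so
\begin{equation}\label{eq:post}
 y_k=\frac{\omega_k}{\sum_{j<k}\omega_j\Lambda_j+\sum_{j\ge k}\omega_j}.
\end{equation}
The denominator is at least $\max\{\Lambda_*,W_k\}$, and $\omega_k=W_k-W_{k+1}$. Hence
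\[
 \sum_{k\in I_m}y_k\le\int_0^1\frac{dy}{\max\{\Lambda_*,y\}}=1+\ln\frac1{\Lambda_*}.
\]
Moreover,
\[
 \E_P\Lambda_j^{-1}=\Bigl(1+\sum_x\frac{(p_j^-(x)-p_j^+(x))^2}{p_j^+(x)}\Bigr)^{j!}\le(1+8\sigma^2\beta_j^2)^{j!}\le2^{16m}.
\]
By Jensen's inequality, $\E_P\ln(1/\Lambda_*)\le\ln(1+2^{17m})=O(m)$. So some $k\in I_m$ has
\begin{equation}\label{eq:small}
 \E_Py_k=O(m2^{-m}).
\end{equation}
Set $\theta_m:=k$. This defines $\mu:=\mu_\theta$. Up to the start of block $\theta_m$ the measures $\mu$ and $P$ agree, so \eqref{eq:small} also holds under $\mu$.

\emph{The posterior stays small.}
Let $k=\theta_m$ and let $m\to\infty$. By Markov's inequality, $y_k\le m^22^{-m}$ with $\mu$-probability $1-O(1/m)$.

Within block $k$, the log-likelihood ratio of $p_k^+$ to $p_k^-$ is a random walk under $\mu$. Its steps have size $O(\beta_k)$ and, by Taylor's formula, non-negative mean
\[
 \tfrac12\sigma^2\beta_k^2(1+1/m)^2+O(\beta_k^3).
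\]
Over the whole block its mean is $(m-m^{2/3})\ln2+O(1)$ and its variance is $O(m)$. By Kolmogorov's inequality, with probability $1-O(m^{-1/3})$ the walk never exceeds $(m-\frac12m^{2/3})\ln2+O(1)$.

On an event $G_m$ with $\mu(G_m)\to1$, the posterior odds of $\{\theta_m=k\}$ are therefore $O(m^22^{-m^{2/3}/2})$ throughout block $k$. For large $m$ this is less than $1/m$. When the posterior probability is $y$, the predictive distribution is $p_u$ with $u=\beta_k(y-(1-y)/m)$. So on $G_m$ we have $u<0$ at every step of the block, and \eqref{eq:wrong} applies with $v=\beta_k$.

\emph{The regret.}
Let $T$ be the last time in block $k$. Let $B_T$ be the sum, over $t\le T$, of the conditional $\mu$-expectations of $R_t-R_{t-1}$ given the past. By \eqref{eq:any} and \eqref{eq:wrong},
\[
 B_T\ge k!\,\beta_k\sigma^2-\sum_{j<k}j!\,\beta_j\ \text{ on }G_m,
 \qquad B_T\ge-\sum_{j\le k}j!\,\beta_j\ \text{ always}.
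\]
The earlier blocks are negligible, since
\[
 \sum_{j<k}j!\,\beta_j\le k!\,\beta_k\sum_{j<k}\sqrt{j!/k!}=o(k!\,\beta_k).
\]
Also $T\sim k!$ and $\ln\ln T\sim\ln k\sim m\ln2$, so $k!\,\beta_k\sigma^2\sim\sigma\sqrt{2T\ln\ln T}$. As $\E_\mu R_T=\E_\mu B_T$, the first claim follows.

The martingale term $R_T-B_T$ has variance at most $T$. So for each $\eta>0$ the event $R_T\ge(\sigma-\eta)\sqrt{2T\ln\ln T}$ has probability tending to $1$ as $m\to\infty$. It therefore occurs infinitely often almost surely, which is the second claim.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:lb} together prove \eqref{eq:lil}. We turn to reinforcement learning.

\begin{theorem}\label{th:rllb}
Let the positive summable discounts be arbitrary, and let $\epsilon_k>0$ be non-increasing with $\sum_k\epsilon_k=\infty$. There is a set $\C$ of environments, with two actions and binary rewards, that is learnable at rate $(\epsilon_k)$ by one constant policy with $c\equiv1$, and that has the following property. For every prior and every Bayes-optimal policy $s$ for it, some $\mu\in\C$ satisfies
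\[
 \limsup_{t\to\infty}\E^s_\mu D^s_\mu(h_{<t})\ge1/16 .
\]
In particular, no Bayes-optimal policy is self-optimizing.
\end{theorem}

Thus, for $\gamma_t=1/(t(t+1))$, learning at rate $(\ln t)^{-1-\delta}$ with any $\delta>0$ guarantees that some Bayesian learns, while learning at rate $1/\ln t$ does not. For geometric discounts the corresponding rates are $t^{-1-\delta}$ and $1/t$.

\begin{proof}
Replacing $\epsilon_k$ by $\min\{\epsilon_k,1/4\}$, assume $\epsilon_k\le1/4$. Split $\N$ into consecutive finite intervals $I_m$ with $\sum_{k\in I_m}\epsilon_k\ge3$. For $\theta\in\Theta:=\prod_mI_m$, call the epochs $\theta_1,\theta_2,\dots$ \emph{bad}.

The actions are \emph{safe} and \emph{risky}, $\X=\{0,1\}$, and $r(x)=x$. In the environment $\mu_\theta$ only the first action of each epoch matters. It produces a bit, which is then repeated until the epoch ends. In epoch $k$ this bit equals $1$ with probability
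\[
 \begin{cases}
 3/4-\epsilon_k&\text{after the safe action},\\
 3/4&\text{after the risky action, if the epoch is not bad},\\
 1/4&\text{after the risky action, if the epoch is bad}.
 \end{cases}
\]
Always playing safe loses at most $\epsilon_j$ per unit of discount in epoch $j$. Since $\epsilon_j$ is non-increasing, \eqref{eq:learn} holds with $c\equiv1$.

Fix a prior and a Bayes-optimal policy $s$. At a possible history of length $t_k-1$, let $y_k$ be the posterior probability that epoch $k$ is bad. We claim that
\begin{equation}\label{eq:safe}
 s\text{ plays safe with positive probability only if }y_k\ge2\epsilon_k .
\end{equation}
Otherwise, modify $s$ at this history as follows. Whenever $s$ would play safe, play risky and ignore the outcome. Then draw a private bit with mean $3/4-\epsilon_k$, and continue as $s$ would after the safe action and that bit. In every environment, the rewards of later epochs keep their distribution. In the current epoch the posterior mean reward rises from $3/4-\epsilon_k$ to $3/4-y_k/2$. The modification is a finite mixture of policies, so one of these is strictly better than $s$. This contradiction proves \eqref{eq:safe}.

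Suppose $\theta_1,\dots,\theta_{m-1}$ have been chosen. Let $P$ be the law of the history under $s$ when these are the only bad epochs. For $j\in I_m$, let $\omega_j$ be the posterior probability of $\{\theta_m=j\}$ at the start of the first epoch in $I_m$. Formula \eqref{eq:post} holds again, now with likelihood ratios $\Lambda_j\in\{1/3,1,3\}$. Hence $y_k\le3\omega_k$, and \eqref{eq:safe} gives
\[
 \sum_{k\in I_m}2\epsilon_k\,P(a_{t_k}=\text{safe})\le\E_P\sum_{k\in I_m}y_k\le3 .
\]
So some $k\in I_m$ has $P(a_{t_k}=\text{safe})\le1/2$. Set $\theta_m:=k$.

Let $\mu:=\mu_\theta$. Under $\mu$, the history up to and including $a_{t_k}$ has law $P$. With probability at least $1/2$ the policy therefore plays risky in the bad epoch $k$. This loses $1/2-\epsilon_k\ge1/4$ in mean reward, on an epoch that carries at least half of $\Gamma_{t_k}$. In later epochs $s$ cannot outperform the policy that knows $\theta$. Thus $\E^s_\mu D^s_\mu(h_{<t_k})\ge1/16$ for each $k=\theta_m$.
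\end{proof}

\section{Conclusion and future work}\label{s:co}
Near-optimality of the Bayesian method on arbitrary model sets holds for every bounded loss. Its cost comes from having to spread one unit of prior mass over infinitely many time scales. With passive observations the cost is an iterated logarithm. When actions determine what is observed, the same shortage of prior mass can prevent convergence altogether, and this can happen exactly for non-summable rates.

{\bf\noindent Remaining gaps.}
For losses with $\sigma=0$ whose function $\psi$ is positive on $(0,\infty)$, inequality \eqref{eq:key} gives rates below $\sqrt{n\ln\ln n}$. We have not proved matching lower bounds for them. We also do not know the right power of the logarithm in Corollary~\ref{c:bandit}.

{\bf\noindent Further generalizations.}
Finiteness of the alphabet provides the total boundedness needed in Lemma~\ref{l:fix}. Arbitrary sets of measures on infinite alphabets would need a different argument. Finally, our priors are equilibria of explicit games, but the proofs give no procedure for computing them. It would be valuable to identify the model sets for which this can be done efficiently.

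\end{document}
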